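# A NECESSARY AND SUFFICIENT CONDITION ON DECREASING STEP SIZES FOR PARALLEL CONVEX OPTIMIZATION WITH SECTORIAL FIXED POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Krasnosel'skiĭ-Mann type parallel method for minimizing a sum of convex functions, each bounded on bounded sets, over the common fixed points of nonexpansive mappings of a Hilbert space. We introduce the class of sectorial mappings, which contains everything built from projections and proximity operators by finitely many compositions and convex combinations. Suppose that the step sizes $\gamma_n$ are vanishing, nonsummable and decreasing up to a constant factor, and that the relaxation parameters are bounded away from one. We prove that bounded runs have only optimal weak cluster points, on all problems with sectorial mappings, if and only if $\gamma_{n-L\lceil 1/\gamma_n\rceil}=O(\gamma_n)$ for every positive integer $L$. This remains true when users apply their mappings intermittently, with bounded gaps. For general firmly nonexpansive mappings the condition is not sufficient, and under intermittent use every vanishing nonsummable step size sequence fails on some problem.

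**Keywords.** Fixed point; Krasnosel'skiĭ-Mann algorithm; Last iterate; Parallel algorithm; Sectorial mapping.

**2020 Mathematics Subject Classification.** 47H09, 65K05, 90C25.

## 1. Introduction

This paper concerns the minimization of a sum of convex functions over the common fixed points of finitely many nonexpansive mappings of a real Hilbert space. The problem covers optimization over generalized convex feasible sets [11, 18] and simple bilevel convex optimization [9, 17]. Sakurai, Jimba and Iiduka [15] analyzed two parallel proximal methods for it, assuming bounded iterates. For their Halpern type method, every weak cluster point is a solution. For their Krasnosel'skiĭ-Mann type method they obtained only one optimal weak cluster point, unless an objective is strongly convex, or strictly convex on a finite-dimensional space. The same gap occurs for the incremental methods of [11]. Iiduka points out there that one optimal cluster point among several does not tell the users which point to take.

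Earlier results that close this gap for merely convex objectives use extra information about the problem. They assume finite dimension [9, 12, 14, 17], compactness, or a summability condition that ties the step sizes to the growth of the constraint function [1, 2, 6]. A condition of the last kind is also used in recent work on operator constraints [7].

In this paper, we determine which decreasing step sizes close the gap without such information, for a class of mappings that we call *sectorial*. The class contains all proximity operators and is closed under compositions and convex combinations, whether or not the factors have a common fixed point (Proposition 2.1). We assume throughout that the objectives are bounded on bounded sets, that the relaxation parameters are bounded away from one, and that $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. For step sizes that decrease up to a constant factor, we show that
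$$
\gamma_{n-L\lceil 1/\gamma_n\rceil}=O(\gamma_n)\quad\text{for every positive integer }L
$$
is necessary and sufficient for all bounded runs, on all problems with sectorial mappings, to have only optimal weak cluster points (Theorem 3.1). Under this condition the objective values converge to the optimal value. Users may take proximal or subgradient steps, and may skip their constraint mappings for a bounded number of consecutive rounds. When the condition fails, as it does for $\gamma_n=1/(n+1)$, there is a counterexample with one proximity operator, a linear objective and a unique solution.

We also show that sectoriality cannot be dropped (Theorem 3.2). For general firmly nonexpansive mappings, halving the step size in stages fails on some problem, however long the stages are. If one of two users may occasionally skip a round, then every step size sequence fails on some problem.

Several ideas come from earlier work. Sectoriality is a discrete counterpart of angle-boundedness of monotone operators [4, 8], and its stability under composition has a linear precedent in [10]. Comparing the last iterate with earlier iterates is a device used by Shamir and Zhang [16]. The counterexamples are assembled by a gliding hump argument.

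## 2. Mathematical Preliminaries

### 2.1. Notation and definitions

Let $H$ be a real Hilbert space, let $\mathbb N:=\{0,1,2,\dots\}$, and put $t_+:=\max\{t,0\}$. We write $\mathrm{Id}$ for the identity, $\mathrm{Fix}(T)$ for the fixed point set of $T$, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in H$. For a proper, lower semicontinuous, convex function $g$, the *proximity operator* is $\mathrm{Prox}_g:=(\mathrm{Id}+\partial g)^{-1}$. A *weak cluster point* is the weak limit of a subsequence.

We use the following standard facts from [5].

- Proximity operators are firmly nonexpansive. Firm nonexpansivity is preserved by convex combinations and by $T\mapsto \mathrm{Id}-T$.
- If finitely many nonexpansive mappings have a common fixed point, then a convex combination of them with positive weights fixes exactly their common fixed points.
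- If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in\mathrm{Fix}(T)$ (demiclosedness).
- A convex function that is bounded on bounded sets is Lipschitz on bounded sets. Its subdifferential has nonempty values and is bounded on bounded sets.

We also use Moreau's theorem [13]: a nonexpansive mapping that is the gradient of a convex function is a proximity operator.

### 2.2. Sectorial mappings

For $T\colon H\to H$, put
$$
\mathcal D_T(z,w):=\|z-w\|^2-\|Tz-Tw\|^2 .
$$

**Definition 2.1.** Let $Q:=\mathrm{Id}-T$. The mapping $T$ is *sectorial* if there are $\nu,\sigma>0$ such that, for all $x,z,w\in H$ and with $a:=Qx-Qw$,
$$
\|x-z-a\|^2\le\|x-z\|^2-\nu\|a\|^2+\sigma\,\mathcal D_T(z,w). \tag{2.1}
$$

If $w\in\mathrm{Fix}(T)$, the left side of (2.1) is $\|Tx-z\|^2$. The inequality then says that, if $T$ brings $z$ only slightly closer to $w$, it moves no point much farther from $z$. The name comes from the case where $T$ is multiplication by $1-\zeta$ in the complex plane. There (2.1) confines $\zeta$ to the sector $|\zeta|\le(1+\sigma)\operatorname{Re}\zeta$.

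Taking $z=w$ in (2.1) gives
$$
\mathcal D_T(x,w)\ge\nu\|Qx-Qw\|^2, \tag{2.2}
$$
so sectorial mappings are nonexpansive. Replacing $z$ by any $z'\in H$ changes $\|x-z-a\|^2-\|x-z\|^2$ by $2\langle a,z'-z\rangle$. Hence (2.1) also gives
$$
\|x-z'-a\|^2\le\|x-z'\|^2-\frac\nu2\|a\|^2+\sigma\,\mathcal D_T(z,w)+\frac2\nu\|z-z'\|^2 . \tag{2.3}
$$

**Proposition 2.1.** *Every proximity operator is sectorial. Finite compositions and convex combinations of sectorial mappings are sectorial.*

*Proof.* Let $T=\mathrm{Prox}_g$, $b:=Qz-Qw$ and $h:=g-\langle Qw,\cdot\rangle$. Then $a\in\partial h(Tx)$, $b\in\partial h(Tz)$, and $Tw$ minimizes $h$. Therefore
$$
\langle a,Tz-Tx\rangle\le h(Tz)-h(Tx)\le h(Tz)-h(Tw)\le\langle b,Tz-Tw\rangle ,
$$
and the last quantity is nonnegative. We have $x-z=Tx-Tz+a-b$ and $\mathcal D_T(z,w)=\|b\|^2+2\langle b,Tz-Tw\rangle$. Thus
$$
\|x-z-a\|^2-\|x-z\|^2=-\|a\|^2+2\langle a,b\rangle+2\langle a,Tz-Tx\rangle\le-\tfrac12\|a\|^2+2\mathcal D_T(z,w).
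$$

Now let $T_1,T_2$ be sectorial and put $Q_j:=\mathrm{Id}-T_j$. Since $\mathcal D_{T_j}\ge0$, we may assume that they share the constants $\nu,\sigma$. The function $a\mapsto\|x-z-a\|^2+\nu\|a\|^2$ is convex and $T\mapsto\mathcal D_T(z,w)$ is concave. Hence (2.1) passes to convex combinations.

For $T=T_2T_1$ we have $a=a_1+a_2$, where $a_1:=Q_1x-Q_1w$ and $a_2:=Q_2T_1x-Q_2T_1w$. Apply (2.3) to $T_2$ at the points $T_1x,T_1z,T_1w$, with $z':=z-Q_1w$. Here $T_1x-z'=x-z-a_1$, and (2.2) gives $\|T_1z-z'\|^2\le\mathcal D_{T_1}(z,w)/\nu$. Therefore
$$
\|x-z-a\|^2\le\|x-z-a_1\|^2-\frac\nu2\|a_2\|^2+\sigma\mathcal D_{T_2}(T_1z,T_1w)+\frac2{\nu^2}\mathcal D_{T_1}(z,w).
$$
Add (2.1) for $T_1$ and use $\mathcal D_T(z,w)=\mathcal D_{T_1}(z,w)+\mathcal D_{T_2}(T_1z,T_1w)$. This gives (2.1) for $T$ with the constants $\nu/4$ and $\sigma+2/\nu^2$. ∎

In particular, the mapping $\frac12\big(\mathrm{Id}+P_{C_0}\sum_k\omega_kP_{C_k}\big)$, which describes a generalized convex feasible set [11, (3.3)], is sectorial. So is any finite product of projections onto sets with empty intersection, although the cycles of such products have in general no variational characterization [3].

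### 2.3. Main problem

We study the following version of [15, Problem 2.1].

**Problem 2.1.** Let $\mathcal I:=\{1,\dots,I\}$, and assume the following.

- (A1) Each $T_i\colon H\to H$ is nonexpansive, and $X:=\bigcap_{i\in\mathcal I}\mathrm{Fix}(T_i)\neq\emptyset$.
- (A2) Each $f_i\colon H\to\mathbb R$ is convex and bounded on bounded sets.

Minimize $f:=\sum_{i\in\mathcal I}f_i$ over $X$.

We denote the solution set by $X^\star$ and put $f^\star:=\inf_Xf$. The bound on subgradients that (A2) provides is also used in the proof of [15, Lemma 3.2(iii)].

## 3. Analysis of the Parallel Algorithm

### 3.1. Sectorial constraint mappings

We analyze the following method.

> **Algorithm 1** (Krasnosel'skiĭ-Mann type algorithm)
>
> **Require:** $x_0\in H$, $(\alpha_n)\subset[0,1)$, $(\gamma_n)\subset(0,\infty)$, and sets $\mathcal I_n\subset\mathcal I$.
>
> For $n=0,1,2,\dots$:
>
> 1. Each user $i\in\mathcal I$ takes $y_{n,i}:=\mathrm{Prox}_{\gamma_nf_i}(x_n)$ or $y_{n,i}\in x_n-\gamma_n\partial f_i(x_n)$.
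> 2. Each user sets $x_{n,i}:=\alpha_nx_n+(1-\alpha_n)T_{n,i}(y_{n,i})$, where $T_{n,i}:=T_i$ if $i\in\mathcal I_n$ and $T_{n,i}:=\mathrm{Id}$ otherwise.
> 3. Set $x_{n+1}:=\frac1I\sum_{i\in\mathcal I}x_{n,i}$.

A *run* is a sequence $(x_n)$ generated by Algorithm 1 such that, for some $p\ge1$, every $p$ consecutive sets $\mathcal I_n$ cover $\mathcal I$. A run is *synchronous* if $\mathcal I_n=\mathcal I$ for all $n$. Synchronous runs with proximal steps are those of [15, Algorithm 1]. With $I=1$, $\alpha_n=0$ and gradient steps, a synchronous run is the hybrid steepest descent method [18].

Put $\lambda_n:=1-\alpha_n$.

**Assumption 3.1.** The parameters satisfy the following conditions.

- (C1) $\lambda:=\inf_n\lambda_n>0$.
- (C2) $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.
- (C3) There is $\Lambda\ge1$ such that $\gamma_n\le\Lambda\gamma_m$ whenever $n\ge m$.

We write $W_n:=\lceil1/\gamma_n\rceil$ and set $\gamma_k:=\gamma_0$ for $k<0$. Our main result is the following.

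**Theorem 3.1.** *Fix sequences $(\alpha_n)$ and $(\gamma_n)$ satisfying Assumption 3.1. The following are equivalent.*

*(i) For every positive integer $L$,*
$$
\sup_{n\in\mathbb N}\frac{\gamma_{n-LW_n}}{\gamma_n}<\infty. \tag{S}
$$

*(ii) For every instance of Problem 2.1 with sectorial mappings $T_i$, and every bounded run, we have $\|x_n-T_ix_n\|\to0$ for all $i$ and $f(x_n)\to f^\star$, and every weak cluster point belongs to $X^\star$.*

*(iii) For every instance in $\ell^2$ with $I=1$, $T_1$ a proximity operator, $f_1$ linear, and a unique solution, every bounded synchronous run converges weakly to that solution.*

**Example 3.1.** (a) Condition (S) fails if $\liminf_n n\gamma_n<\infty$, since then, for some $L$, the index $n-LW_n$ is negative infinitely often. It holds for $\gamma_n=(n+1)^{-a}$ with $0<a<1$, and for $\gamma_n=\log(n+3)/(n+3)$, since $W_n=o(n)$ in these cases.

(b) Condition (S) does not depend only on the size of $\gamma_n$. Let $\gamma_n=\beta_j$ during the $j$th stage, of length $N_j$, where $\beta_j\downarrow0$ and $N_j\beta_{j+1}\to\infty$. For large $n$, the index $n-LW_n$ lies in the same stage as $n$ or in the preceding one. Hence (S) holds exactly when $\sup_j\beta_j/\beta_{j+1}<\infty$. Thus $\beta_j=2^{-j}$ satisfies (S), whereas $\beta_j=1/j!$ does not, however long the stages are.

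The following consequence makes no assumption on the iterates.

**Corollary 3.1.** *Consider Problem 2.1 with sectorial mappings. Suppose that all $f_i$ are bounded below, that one of them is coercive, and that Assumption 3.1 and (S) hold. Then every run with proximal steps is bounded and satisfies the conclusions of Theorem 3.1(ii). If, in addition, one $f_i$ is strictly convex, then the whole run converges weakly to the unique solution.*

*Proof.* Let $w\in X$. The proximal inequality and the nonexpansivity of the $T_{n,i}$ give $\|x_{n+1}-w\|^2\le\|x_n-w\|^2+\lambda_n\Delta_n/I$, where
$$
\Delta_n:=\sum_{i\in\mathcal I}\big[2\gamma_n(f_i(w)-f_i(y_{n,i}))-\|x_n-y_{n,i}\|^2\big].
$$
The sequence $(\Delta_n)$ is bounded above. Suppose that $f_1$ is coercive. If $\Delta_n>0$, then $f_1(y_{n,1})$ and $\|x_n-y_{n,1}\|$ are bounded above by constants, so $x_n$ lies in a fixed bounded set. The distance to $w$ can therefore increase only from that set, and only by a bounded amount. Hence the run is bounded, and Theorem 3.1 applies. Strict convexity leaves only one possible weak cluster point. ∎

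#### 3.1.1. Proof of Theorem 3.1

Proposition 2.1 shows that (ii) implies (iii). We first prove that (i) implies (ii).

In Lemmas 3.1–3.3, Assumption 3.1 holds, the $T_i$ are sectorial with common constants $\nu,\sigma$, and $(x_n)$ is a bounded run. Fix $w\in X$ and put
$$
F_n:=\frac{f(x_n)-f(w)}I,\qquad d_n:=\frac1I\sum_{i\in\mathcal I_n}\mathcal D_{T_i}(y_{n,i},w),\qquad D_m:=\sum_{k=m}^{m+p-1}d_k .
$$
The letter $C$ denotes constants that may depend on the problem, the parameters, the run and $w$. They never depend on time indices or on the integer $L$.

**Lemma 3.1.** *For all $m<n$ and $i\in\mathcal I$,*
$$
\sum_{k=m}^{n}\lambda_k(d_k+2\gamma_kF_k)\le C+C\sum_{k=m}^n\gamma_k^2, \tag{3.1}
$$
$$
\|x_m-T_ix_m\|^2\le C(D_m+\gamma_m^2), \tag{3.2}
$$
$$
\|x_n-x_m\|^2\le C(n-m)(D_m+\gamma_m^2)+2\sum_{k=m}^{n-1}\lambda_k\gamma_k(F_m-F_k). \tag{3.3}
$$

*Proof.* If $g\in\partial f_i(x_k)$, then $x_k=\mathrm{Prox}_{\gamma_kf_i}(x_k+\gamma_kg)$. Hence, for either kind of step, (A2) gives a constant $M$ with $\|y_{k,i}-x_k\|\le M\gamma_k$. Enlarge $M$ so that each $f_i$ is $M$-Lipschitz on a ball containing all $x_k$ and $y_{k,i}$. The subgradient inequality, at $y_{k,i}$ or at $x_k$ according to the kind of step, gives for all $z\in H$
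$$
\|y_{k,i}-z\|^2\le\|x_k-z\|^2+2\gamma_k(f_i(z)-f_i(x_k))+2M^2\gamma_k^2 .
$$
By the convexity of $\|\cdot\|^2$,
$$
\begin{aligned}
\|x_{k+1}-z\|^2\le{}&\|x_k-z\|^2+\frac{2\lambda_k\gamma_k}I(f(z)-f(x_k))+2M^2\gamma_k^2\\
&+\frac{\lambda_k}I\sum_{i\in\mathcal I_k}\big(\|T_iy_{k,i}-z\|^2-\|y_{k,i}-z\|^2\big).
\end{aligned} \tag{3.4}
$$
Summing (3.4) with $z=w$ proves (3.1).

By (2.2), we have $\|x_{k+1}-x_k\|\le M\gamma_k+\sqrt{d_k/\nu}$. Given $i$ and $m$, choose $k\in[m,m+p)$ with $i\in\mathcal I_k$. Using (C3), we obtain
$$
\|y_{k,i}-x_m\|^2\le C(D_m+\gamma_m^2),\qquad \nu\|y_{k,i}-T_iy_{k,i}\|^2\le\mathcal D_{T_i}(y_{k,i},w)\le ID_m .
$$
These bounds and the nonexpansivity of $T_i$ give (3.2). They also show, by (2.3) with $z=y_{k,i}$ and $z'=x_m$, that
$$
\|T_iy-x_m\|^2-\|y-x_m\|^2\le C(D_m+\gamma_m^2)\qquad\text{for every }y\in H.
$$
Insert this in (3.4) with $z=x_m$, use (C3), and sum over $m\le k<n$. This proves (3.3). ∎

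The next lemma does not require (S).

**Lemma 3.2.** *We have $\|x_n-T_ix_n\|\to0$ for all $i$, and every weak cluster point belongs to $X$. Moreover, $X^\star\ne\emptyset$ and $\liminf_nf(x_n)=f^\star$.*

*Proof.* Fix $L\ge2$. Since $(F_k)$ is bounded and $\gamma_k\to0$, (3.1) gives $\sum_{m=n-L}^{n-1}D_m\le C$ for all large $n$. As $\sum_{j=1}^L1/j\ge\log L$, some $m\in[n-L,n-1]$ satisfies $(n-m)D_m\le C/\log L$. Apply (3.2) and (3.3) to the right side of
$$
\|x_n-T_ix_n\|\le2\|x_n-x_m\|+\|x_m-T_ix_m\| .
$$
This gives $\limsup_n\|x_n-T_ix_n\|^2\le C/\log L$. Letting $L\to\infty$ proves the first assertion, and demiclosedness gives the second.

If $\liminf_nF_n>0$, then (3.1) contradicts (C2). Since $w\in X$ is arbitrary, $\liminf_nf(x_n)\le f^\star$. Take a weakly convergent subsequence along which $f(x_n)$ tends to this lower limit. Its limit $x^\star$ belongs to $X$, and weak lower semicontinuity gives
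$$
f^\star\le f(x^\star)\le\liminf_nf(x_n)\le f^\star .
$$
This proves the remaining assertions. ∎

We now repeat this argument on the time scale $W_n$.

**Lemma 3.3.** *If (S) holds, then $f(x_n)\to f^\star$.*

*Proof.* Choose $w\in X^\star$, so that $\liminf_nF_n=0$. Fix $L\ge2$ and put $n':=n-LW_n$. The implied constants in $O(\cdot)$ below may depend on $L$.

By (S), $\gamma_{n'}=O(\gamma_n)$, so $\gamma_{n'}\to0$ and $n'\to\infty$. By (C3), $\sup_{k\ge n'}\gamma_k=O(\gamma_n)$. Hence
$$
\sum_{k=n'}^{n+p}\gamma_k=O(1),\qquad (n+p+1-n')\sup_{k\ge n'}\gamma_k^2\to0. \tag{3.5}
$$
Let $\varepsilon_n:=\sup_{k\ge n'}(-F_k)_+$, which tends to zero. For $k\ge n'$ put $h_k:=F_k+\varepsilon_n\ge0$. By (3.5), $\varepsilon_n\sum_{k=n'}^{n+p}\gamma_k\to0$. Thus (3.1) gives, for all large $n$,
$$
\sum_{m=n'}^{n-W_n}(D_m+\gamma_mh_m)\le C,
$$
with $C$ independent of $L$. Since $\sum_{j=W_n}^{LW_n}1/j\ge\log L$, some $m\in[n',n-W_n]$ satisfies
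$$
(n-m)(D_m+\gamma_mh_m)\le\frac C{\log L}. \tag{3.6}
$$

We have $(n-m)\gamma_m\ge W_n\gamma_n/\Lambda\ge1/\Lambda$, so $F_m\le h_m\le C/\log L$. For $k\ge m$ we also have $F_m-F_k\le h_m$ and $\gamma_k\le\Lambda\gamma_m$. Hence (3.3), (3.5) and (3.6) give
$$
\|x_n-x_m\|^2\le \frac C{\log L}+o(1).
$$
Since $F_n\le F_m+M\|x_n-x_m\|$, it follows that $\limsup_nF_n\le C/\sqrt{\log L}$. Let $L\to\infty$. ∎

Lemmas 3.2 and 3.3, together with the weak lower semicontinuity of $f$, show that (i) implies (ii).

It remains to prove that (iii) implies (i). We use a construction that will also serve for Theorem 3.2. In each of infinitely many episodes, the objective draws the iterate to a unit vector that is almost, but not exactly, fixed. The constraint mapping then pushes the iterate in a direction that increases its component along the feasible set.

Let $H:=\mathbb R\times\ell^2\times\ell^2$, which is isometric to $\ell^2$. Write its elements as $x=(s,u,v)$, and let
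$$
K:=\{(s,u,v):\ \|u\|\le1,\ \|v\|\le s\le1\}.
$$
Call a real $2\times2$ matrix $B$ *admissible* if it has the following three properties:

- $B$ is invertible;
- $\langle B\xi,\xi\rangle\ge2\|B\xi\|^2$ for all $\xi\in\mathbb R^2$;
- the first column of $B$ is $(a(B),-b(B))^\top$ with $b(B)\ge0$.

An *episode* consists of integers $0\le k<m<m'$, admissible matrices $B$ and $\tilde B$, and a set of integers $E\subset[m,m')$. Put $B_n:=\tilde B$ for $n\in E$ and $B_n:=B$ otherwise.

A sequence of episodes, indexed by $j\ge1$, defines linear operators $A$ and $\tilde A$ on $H$. They annihilate the coordinate $s$ and act on $(u_j,v_j)$ by the matrices $B$ and $\tilde B$, respectively, of the $j$th episode. Put $A_n:=\tilde A$ if $n$ belongs to one of the sets $E$, and $A_n:=A$ otherwise. Given $c\in H$, define
$$
U_n:=\mathrm{Id}-\tfrac14(\mathrm{Id}-P_K)-A_n,\qquad x_0:=0,\qquad x_{n+1}:=\alpha_nx_n+\lambda_nU_n(x_n-\gamma_nc). \tag{3.7}
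$$
Since $2A_n$ is firmly nonexpansive, so is $U_n$, and
$$
\mathrm{Fix}(U_n)=K\cap\ker A_n=[0,1]\times\{0\}\times\{0\}.
$$
If the first coordinate of $c$ is positive, then $0$ is the only minimizer of $\langle c,\cdot\rangle$ on this segment.

**Lemma 3.4.** *Assume (C1) and (C2), and let $0\le\eta'<\eta\le1$ and $\varepsilon>0$. Suppose that a sequence of episodes has the following properties.*

*(E1) Along the sequence, $\sum_{n=k}^{m-1}\gamma_n\to\infty$ and $\|B\|+\|\tilde B\|\to0$.*

*(E2) In each episode, $\sum_{n=k}^{m-1}\big[a(B)+(b(B)-\eta'\gamma_n)_+\big]\le\varepsilon^2/15$.*

*(E3) In each episode, $\tau\le\frac12$ and $g\ge\tau^2+8\varepsilon$, where*
$$
\tau:=\sum_{n=m}^{m'-1}\big(\|B_n\|+2\eta\gamma_n\big),\qquad g:=\sum_{n=m}^{m'-1}\lambda_n\big(b(B_n)-\eta\gamma_n\big).
$$

*Then there are a subsequence of the episodes and a vector $c=(\eta,-\kappa,0)$ for which the sequence (3.7) is bounded and has a weak cluster point with first coordinate at least $\varepsilon$.*

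*Proof.* Put $\bar\gamma:=\sup_n\gamma_n$ and $\Gamma_n:=\sum_{l=0}^{n-1}\gamma_l$. All vectors $c$ below satisfy $\|c\|\le2\eta\le2$. Writing $U_n=\frac14P_K+\frac34(\mathrm{Id}-\frac43A_n)$ shows that $\|U_ny\|\le\frac12+\frac34\|y\|$. By induction, every sequence (3.7) that we consider satisfies $\|x_n\|\le R:=2+6\bar\gamma$.

*Step 1: the recursive choice.* Suppose that the first $J-1$ episodes and $\kappa_1,\dots,\kappa_{J-1}$ have been chosen. Let $m'_j$ be the final time of episode $j$, with $m'_0:=0$. Choose $\kappa_J>0$ with
$$
\kappa_J\le2^{-J}(\eta-\eta'),\qquad \kappa_J\Gamma_{m'_{J-1}}\le2^{-J}\varepsilon. \tag{3.8}
$$
Next choose $\Sigma>0$ with $(R+1)^2e^{-\lambda\kappa_J\Sigma/3}\le\varepsilon^2/30$.

For the $J$th episode take one sufficiently far along the given sequence, and increase its index $k$ until
$$
\Sigma\le\sum_{n=k}^{m-1}\gamma_n\le\Sigma+\bar\gamma .
$$
This preserves (E2). By (E1), the new $k$ tends to infinity along the given sequence. We may therefore arrange that $k>m'_{J-1}$ and that
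$$
\sup_{n\ge k}\gamma_n,\qquad \sum_{n=k}^{m-1}\gamma_n^2,\qquad \|B\|+\|\tilde B\| \tag{3.9}
$$
are as small as we wish.

In Steps 2 and 3, $(x_n)$ denotes the sequence (3.7) with $\kappa_j$ replaced by zero for $j>J$. The subspace on which $u_j=v_j=0$ for all $j>J$ is invariant under $P_K$ and $A_n$. Hence, up to time $m'$, this sequence does not depend on later choices.

Let $z\in K$ be the vector whose only nonzero coordinate is $u_J=1$. Put
$$
y_n:=x_n-\gamma_nc,\qquad \hat y_n=(\hat s,\hat u,\hat v):=P_Ky_n,\qquad r_n:=y_n-\hat y_n .
$$

*Step 2: we show that $\|x_m-z\|\le\varepsilon$.* Let $k\le n<m$, so that $A_n=A$. Write $a:=a(B)$ and $b:=b(B)$. Admissibility gives $\|Az\|^2\le a/2$. By convexity,
$$
\|\tfrac14r_n+Ay_n\|^2\le\tfrac14\|r_n\|^2+2\|A(y_n-z)\|^2+4\|Az\|^2 .
$$
Moreover, $\langle r_n,y_n-z\rangle\ge\|r_n\|^2$ and $\|y_n-z\|^2\le\|x_n-z\|^2-2\gamma_n\langle c,y_n-z\rangle$. Expanding $\|U_ny_n-z\|^2$, we obtain $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\lambda_n\Phi_n$, where
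$$
\Phi_n:=\tfrac14\|r_n\|^2+\langle A(y_n-z),y_n-z\rangle+2\langle Az+\gamma_nc,y_n-z\rangle-2a .
$$

Split $c=c'+c''$, where $c''$ consists of the coordinates $-\kappa_1,\dots,-\kappa_{J-1}$. The quadratic forms of the first $J-1$ blocks of $A$ are positive definite. Completing squares gives
$$
\langle A(y_n-z),y_n-z\rangle+2\gamma_n\langle c'',y_n-z\rangle\ge-C_J\gamma_n^2,
$$
where $C_J$ depends only on the first $J-1$ choices. Next,
$$
2\langle Az+\gamma_nc',r_n\rangle\ge-\tfrac18\|r_n\|^2-8a-64\gamma_n^2 .
$$
Finally, $\hat y_n\in K$ gives $|\hat v_J|\le\hat s\le1$, $|\hat u_J|\le 1$ and $\|\hat y_n-z\|^2\le2(\hat s+1-\hat u_J)$. Since $\kappa_J\le\eta-\eta'$,
$$
\begin{aligned}
2\langle Az+\gamma_nc',\hat y_n-z\rangle
&=2a(\hat u_J-1)-2b\hat v_J+2\gamma_n\eta\hat s+2\gamma_n\kappa_J(1-\hat u_J)\\
&\ge-4a-2(b-\eta'\gamma_n)_++\gamma_n\kappa_J\|\hat y_n-z\|^2 .
\end{aligned}
$$

We may assume that $\gamma_n\kappa_J\le1/8$. We also have $\|x_n-z\|^2\le3(4\gamma_n^2+\|r_n\|^2+\|\hat y_n-z\|^2)$. Combining these estimates gives
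$$
\|x_{n+1}-z\|^2\le\Big(1-\frac{\lambda\kappa_J\gamma_n}3\Big)\|x_n-z\|^2+14\big[a+(b-\eta'\gamma_n)_+\big]+(C_J+65)\gamma_n^2 .
$$
Iterate this from $k$ to $m$. If the quantities (3.9) are small enough, then (E2) and the choice of $\Sigma$ give
$$
\|x_m-z\|^2\le\frac{\varepsilon^2}{30}+\frac{14\varepsilon^2}{15}+\frac{\varepsilon^2}{30}=\varepsilon^2 .
$$

*Step 3: we show that the first coordinate of $x_{m'}$ is at least $2\varepsilon$.* Let $m\le n<m'$. Since $\|U_nz-z\|\le\|B_n\|$, nonexpansivity gives $\|y_n-z\|\le\varepsilon+\tau$. This is less than $1$, because $8\varepsilon\le g\le\tau\le\frac12$. In particular, $\hat s<1$ and $\|y_n\|\le2$.

Consider the linear functionals $\phi(x):=s+v_J$ and $\psi(x):=v_J-s$. Adding the same small positive number to $\hat s$ and $\hat v_J$ keeps $\hat y_n$ in $K$. The projection inequality therefore gives $\phi(r_n)\le0$. From
$$
x_{n+1}-x_n=-\lambda_n\big(\gamma_nc+\tfrac14r_n+A_ny_n\big) \tag{3.10}
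$$
we get
$$
\phi(x_{n+1})-\phi(x_n)\ge\lambda_n\big(b(B_n)-\eta\gamma_n\big)-\|B_n\|(\varepsilon+\tau).
$$
Summing and using (E3), we find
$$
\phi(x_{m'})\ge-\sqrt2\,\varepsilon+g-\tau(\varepsilon+\tau)\ge6\varepsilon .
$$

On the other hand, $\psi(\hat y_n)\le0$, so $\psi(r_n)\ge\psi(y_n)\ge\psi(x_n)$. By (3.10),
$$
\psi(x_{n+1})\le\Big(1-\frac{\lambda_n}4\Big)\psi(x_n)+\lambda_n\big(\gamma_n+2\|B_n\|\big).
$$
We have $\psi(x_m)\le\sqrt2\,\varepsilon$, and by (3.9) we may assume that $\gamma_n+2\|B_n\|\le\varepsilon/2$. Induction gives $\psi(x_{m'})\le2\varepsilon$. Since $s=(\phi-\psi)/2$, the claim follows.

*Step 4: conclusion.* Let $c$ now contain all the coordinates $\kappa_j$. By nonexpansivity and (3.8), restoring the coordinates with $j>J$ changes the iterate at time $m'_J$ by at most $\Gamma_{m'_J}\sum_{j>J}\kappa_j\le\varepsilon$. The first coordinate of that iterate is thus at least $\varepsilon$ for every $J$. A weakly convergent subsequence of these iterates gives the required cluster point. ∎

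We can now prove that (iii) implies (i). Fix
$$
t:=\lambda/64,\qquad \varepsilon:=\lambda t/32. \tag{3.11}
$$
With these constants, (E3) holds whenever $\tau\le4t$ and $g\ge\lambda t/2$.

Suppose that (S) fails for some $L$. Take a sequence of indices $m\to\infty$ along which $\gamma_{m-LW_m}/\gamma_m\to\infty$. Choose a positive integer $N$ with $4Lt/N\le\varepsilon^2/15$, and put $\eta':=0$ and $\eta:=\lambda t/(4\Lambda N)$. Define episodes by $E:=\emptyset$ and
$$
k:=(m-2LW_m)_+,\qquad m':=m+NW_m,\qquad B=\tilde B:=\theta\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad\theta:=\frac t{NW_m}.
$$
The matrix $B$ is symmetric and positive definite with $\|B\|\le3\theta\le\frac12$, so it is admissible.

If $k=0$, then $\sum_{n=k}^{m-1}\gamma_n=\Gamma_m$. If $k>0$, then (C3) shows that this sum is at least $LW_m\gamma_{m-LW_m}/\Lambda$. Both quantities tend to infinity, and $\theta\to0$, so (E1) holds. The sum in (E2) equals $2\theta(m-k)\le4Lt/N$, so (E2) holds. For large $m$ we have $\sum_{n=m}^{m'-1}\gamma_n\le2\Lambda N$. Hence $\tau\le3t+\lambda t\le4t$ and $g\ge\lambda t/2$, so (E3) holds.

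Apply Lemma 3.4. The mapping $T_1:=U_n$ does not depend on $n$. It is firmly nonexpansive, hence monotone, and it is the gradient of
$$
x\mapsto\tfrac12\|x\|^2-\tfrac18\operatorname{dist}(x,K)^2-\tfrac12\langle Ax,x\rangle .
$$
By Moreau's theorem, it is a proximity operator. For $f_1:=\langle c,\cdot\rangle$, the unique solution is $0$. The sequence (3.7) is a bounded synchronous run with a nonzero weak cluster point. Thus (iii) fails, and Theorem 3.1 is proved. ∎

### 3.2. General firmly nonexpansive constraint mappings

The mappings in [15] are arbitrary firmly nonexpansive mappings. The next theorem shows that the sufficiency part of Theorem 3.1 does not extend to that class.

**Theorem 3.2.** *Suppose that (C1) and (C2) hold. In each of the following two cases, there is an instance of Problem 2.1 in $\ell^2$ with firmly nonexpansive mappings, linear objectives and a unique solution, together with a bounded run that has a weak cluster point outside $X^\star$.*

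*(i) The sequence $(\gamma_n)$ is nonincreasing and $\liminf_n\gamma_{n+W_n}/\gamma_n<1$. Here one can take $I=1$ and a synchronous run.*

*(ii) No further condition is imposed on $(\gamma_n)$. Here one can take $I=2$, with $1\in\mathcal I_n$ for all $n$ and $2\in\mathcal I_n$ for all even $n$.*

Case (i) includes every nonsummable schedule that halves the step size in stages. By Example 3.1(b), such a schedule satisfies (S) when the stages are long enough.

#### 3.2.1. Proof of Theorem 3.2

For $0<\theta\le1/8$, put
$$
V_\theta:=\begin{pmatrix}8\theta^2&\theta\\-\theta&8\theta^2\end{pmatrix}.
$$
Then $\|V_\theta\|\le2\theta$ and $\langle V_\theta\xi,\xi\rangle\ge4\|V_\theta\xi\|^2$, and the same holds for the transpose. In particular, $V_\theta$ is admissible, with $a(V_\theta)=8\theta^2$ and $b(V_\theta)=\theta$.

(i) Choose $\delta\in(0,\frac12)$ and a sequence of indices $m\to\infty$ with $\gamma_{m+W_m}\le(1-2\delta)\gamma_m$ and $W_m\gamma_m\le2$. Choose an integer $N$ with $\lambda(N-1)\ge2$, and put
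$$
\eta:=\frac\delta{128N^2},\qquad\eta':=(1-\delta)\eta,\qquad\varepsilon:=\frac{\delta\eta}{16}.
$$
Define episodes by $E:=\emptyset$ and
$$
k:=\big(m-W_m\lfloor\sqrt{W_m}\rfloor\big)_+,\qquad m':=m+NW_m,\qquad B=\tilde B:=V_\theta,\qquad\theta:=\eta'\gamma_m .
$$

We have $\sum_{n=k}^{m-1}\gamma_n\ge\min\{\Gamma_m,\lfloor\sqrt{W_m}\rfloor\}$ and $\theta\to0$, so (E1) holds. Since $\theta\le\eta'\gamma_n$ for $n<m$, the sum in (E2) is at most $8\gamma_m^2W_m^{3/2}$, which tends to zero.

The quantity $\theta-\eta\gamma_n$ is at least $-\delta\eta\gamma_m$ for $m\le n<m+W_m$, and at least $\delta\eta\gamma_m$ afterwards. Therefore
$$
g\ge\delta\eta\gamma_mW_m\big(\lambda(N-1)-1\big)\ge\delta\eta,\qquad\tau\le8N\eta\le\tfrac12 .
$$
As $64N^2\eta^2+8\varepsilon=\delta\eta$, (E3) holds. Lemma 3.4 gives the assertion with $T_1:=U_n$ and $f_1:=\langle c,\cdot\rangle$.

(ii) Use the constants (3.11), with $\eta':=0$ and $\eta:=\lambda t/2$. For each positive integer $W$, let $m$ be the first index such that $\sum_{n=m}^{m+2W-1}\gamma_n\le1$. By (C2), this index exists and tends to infinity with $W$. For large $W$, define an episode by
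$$
k:=\big(m-2W\lfloor\sqrt W\rfloor\big)_+,\qquad m':=m+2W,\qquad\tilde B:=V_\theta,\qquad B:=V_\theta+V_\theta^\top,\qquad\theta:=\frac tW,
$$
and let $E$ consist of the $W$ odd integers in $[m,m')$. The matrix $B=16\theta^2\mathrm{Id}$ is admissible.

By the minimality of $m$, every block of $2W$ consecutive step sizes that starts before $m$ has sum greater than $1$. Hence $\sum_{n=k}^{m-1}\gamma_n\ge\min\{\Gamma_m,\lfloor\sqrt W\rfloor\}$, and (E1) holds. The sum in (E2) equals $16\theta^2(m-k)=O(W^{-1/2})$. For large $W$,
$$
\tau\le2t+\frac{16t^2}W+2\eta\le4t,\qquad g\ge\lambda t-\eta=\frac{\lambda t}2,
$$
so (E3) holds.

Apply Lemma 3.4, and define
$$
T_1:=\tfrac12P_K+\tfrac12(\mathrm{Id}-4\tilde A),\qquad T_2:=\mathrm{Id}-2\tilde A^*,\qquad f_1=f_2:=\langle c,\cdot\rangle .
$$
Both mappings are firmly nonexpansive. Their common fixed point set is $[0,1]\times\{0\}\times\{0\}$, and the unique solution is $0$.

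Let $\mathcal I_n:=\{1\}$ if $n$ belongs to one of the selected sets $E$, and let $\mathcal I_n:=\{1,2\}$ otherwise. Since $A=\tilde A+\tilde A^*$, we have $\frac12(T_{n,1}+T_{n,2})=U_n$ in both cases. Thus (3.7) is a bounded run of the required kind, and it has a nonzero weak cluster point. ∎

## 4. Conclusion

Under Assumption 3.1, condition (S) describes exactly the step sizes for which bounded runs of the Krasnosel'skiĭ-Mann type parallel algorithm have only optimal weak cluster points on every instance of Problem 2.1 with sectorial mappings. These include all mappings built from finitely many projections and proximity operators by composition and convex combination. No Halpern anchor, strong convexity, error bound or finite dimension is needed. For general firmly nonexpansive mappings, (S) is not sufficient, and under intermittent use no step size sequence satisfying (C2) gives this guarantee.

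We have not characterized the successful step sizes outside (C3), or those for synchronous runs with nonsectorial mappings. We make no claim that the whole sequence converges when the solution is not unique.
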